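\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Runtime Analysis of Evolutionary Neural Architecture Search\\ without a Training Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Runtime analyses of evolutionary neural architecture search (ENAS) for classification have treated hand-made benchmarks, with an oracle that supplies optimal weights and exact accuracies. We prove a runtime bound that needs neither the oracle nor an explicit fitness function. The networks are ORs of AND-blocks of threshold neurons. The inputs have a density bounded above and below on a cube of fixed dimension $D\ge2$, and the labels are arbitrary. Suppose that error $\varepsilon$ is attained by some network with $n$ neurons whose blocks have volumes and mutual distances bounded below by a constant. We give a population-based ENAS algorithm that sees the data only through training accuracy and knows neither $n$ nor $\varepsilon$. With high probability over $m\ge C(n/\varepsilon)\ln m$ examples, it finds a network with $O(n)$ neurons and error $O(\varepsilon)$ in an expected $O(n^{\lfloor D/2\rfloor}\log^{D+2}m)$ evaluations. Under bounded label noise, the same holds for the error in excess of the Bayes error. Every algorithm that sees only accuracies needs $\Omega(n)$ evaluations on some such problem with $m$ polynomial in $n$. For $D\in\{2,3\}$, the runtime is therefore optimal up to logarithmic factors.
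\end{abstract}

\section{Introduction}

Evolutionary neural architecture search (ENAS) designs a neural network by repeatedly adding, removing and modifying its parts, and keeping the variants that classify well. Many implementations let an offspring inherit the weights of its parent and trade accuracy against size~\cite{neat,real,lemonade}. A user hopes to obtain, from a finite data set and in reasonable time, a network that is nearly as small and as accurate as the task allows.

Runtime analysis has only begun to address this hope. Lv, Qian and Sun~\cite{lqs} considered networks that take the OR of several blocks, each an AND of threshold neurons. They proved that a (1+1)-ENAS algorithm solves the planar benchmark \textsc{Uniform} in expected time $\Theta(n)$. Lv \emph{et al.}~\cite{mcc} extended the analysis to a multiclass benchmark. Both works derive a formula for the fitness by assuming that every architecture receives optimal weights and is evaluated on the whole distribution. The fitness does not charge for size. Fischer, Larsen and Witt~\cite{flw} analyzed the evolution of weights for a fixed architecture, also with exact accuracies. Finite training sets are left to future work in both~\cite{lqs} and~\cite{flw}.

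These assumptions remove much of the difficulty. Optimal training is NP-hard when the dimension is part of the input, even for an AND of two neurons~\cite{br}, and threshold units provide no gradient. On a general problem, the accuracy has no usable formula. It is a step function of the weights, and wrong labels can create local optima. The question is whether selection can still guide both the architecture and the weights to a good network.

Learning theory offers algorithms for related tasks when the examples can be inspected directly. For noise-free data in fixed dimension, greedy covering fits an AND of $n$ neurons with $O(n\log m)$ neurons, where $m$ is the sample size~\cite{baum}. In three dimensions, $O(n)$ neurons suffice~\cite{bg}. In the plane, convex polygons and convex sets can be learned efficiently from arbitrary labels~\cite{fischer95,egr}. In any fixed dimension, Brunel~\cite{brunel} obtained nearly optimal rates for convex sets from noisy data, using an estimator that minimizes over all polytopes on a grid. These results do not show what variation and selection achieve from accuracy values alone.

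We answer the question for inputs whose density is bounded above and below on $[0,1]^D$, with $D\ge2$ fixed. The algorithm competes with \emph{separated} networks, whose blocks have at least constant volume and lie at least a constant distance apart. Such a network has a bounded number of blocks. Each block may have any number of neurons, and its facets may be arbitrarily small or nearly parallel. Our contributions are the following.
\begin{itemize}
\item We show that a population-based ENAS algorithm matches the size $n$ and the error $\varepsilon$ of every separated network up to constant factors (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This holds for arbitrary labels, with high probability over $m\ge C(n/\varepsilon)\ln m$ examples. The expected runtime, including the search for the weights, is $O(n^{\lfloor D/2\rfloor}\log^{D+2}m)$.
\item We replace the explicit fitness function by a geometric inequality (Theorem~\ref{thm:drift}). Once a network has the right number of blocks and is within a small constant distance of a separated network, its remaining error and surplus size force a proportional expected improvement under local mutation. Global mutation is used only to get that close.
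\item We prove that every algorithm that sees only accuracies needs $\Omega(n)$ evaluations on some problem of this kind with $m=n^{12}$ (Theorem~\ref{thm:lower}). For $D\in\{2,3\}$, our algorithm is thus optimal up to logarithmic factors among all such search methods.
\end{itemize}
To our knowledge, this is the first runtime bound for ENAS that controls both the size and the true error of the network found from a finite sample.

\section{Preliminaries}

We first describe the networks and then the algorithm. Let $\Omega=[0,1]^D$, let $|A|$ be the volume of $A\subseteq\mathbb R^D$, and let $[k..l]$ be the set of integers from $k$ to $l$. We write $A\sd B$ for the symmetric difference and $t_+=\max\{t,0\}$. Sums and differences $A\pm B$ are taken elementwise.

\subsection{Neural Architecture}

A \emph{neuron} is an affine function $s(u)=\langle a,u\rangle+a_0$ with $\|a\|_2=1$. It accepts $u$ if $s(u)\ge0$. A \emph{block} is the AND of a finite list of neurons, and its \emph{region} is the set of points of $\Omega$ that they all accept. An empty block has region $\Omega$. We use the same letter for a block and its region.

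A \emph{network} $x$ is the OR of its blocks. It predicts $+1$ on the union $S(x)$ of their regions and $-1$ elsewhere. Its architecture is the list of block sizes, and $N(x)$ is its total number of neurons. The A-, B- and C-type blocks of~\cite{lqs} have one, two and three neurons, respectively.

The \emph{constraints} of a block $P$ are its $N_P$ neurons and the $2D$ functions $u_i$ and $1-u_i$. Suppose that $|P|>0$. As in the simplex method, perturb the biases of the constraints lexicographically by infinitesimal amounts, so that exactly $D$ constraints are tight at each vertex. Each such set $J$ of $D$ constraints is called a \emph{corner}. Its unperturbed constraints have linearly independent gradients and vanish at a vertex of $P$. By the Upper Bound Theorem~\cite{mcmullen}, there are $O((N_P+1)^{\lfloor D/2\rfloor})$ corners. By linear programming duality, every affine function $h$ has a corner $J$ such that
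\begin{equation}\label{eq:dual}
h=\min_P h+\sum_{j\in J}\alpha_js_j,\qquad \alpha_j\ge0 .
\end{equation}

We use three standard facts about a bounded convex set $A$ of positive volume.
\begin{enumerate}[(F1)]
\item For $\sigma\in(0,1)$, there are polytopes $A_{\rm in}\subseteq A\subseteq A_{\rm out}$ with $|A_{\rm out}\setminus A_{\rm in}|\le\sigma|A|$. Each has at most $M(\sigma)$ vertices and facets, where $M(\sigma)$ depends only on $\sigma$ and $D$.
\item If $u\in A\subseteq\Omega$ and $0<\delta\le1$, the part of $A$ within distance $\delta$ of $u$ has volume at least $(\delta/\sqrt D)^D|A|$. This follows by shrinking $A$ towards $u$.
\item Let $A$ be closed. Its centroid $c$ satisfies $c-A\subseteq D(A-c)$. There are a point $e$ and an ellipsoid $E$ centered at $0$ with $e+E\subseteq A\subseteq e+DE$ (John's theorem). If $A\subseteq\Omega$, then $A$ contains a ball of radius $|A|/(2D)$.
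\end{enumerate}

\subsection{ENAS Algorithm}

Let $\acc(x)$ be the accuracy of $x$ on a training set of size $m\ge2$, and let $L=\lceil\log_2m\rceil$. As in decomposition-based multi-objective optimization~\cite{moead}, we maximize several weighted sums:
\[
f_k(x)=\acc(x)-\lambda_kN(x),\qquad \lambda_k=2^{1-k},\qquad k\in[0..L].
\]
The population contains one network $x_{b,k}$ with $b$ blocks for each $b\in[1..L]$ and $k\in[0..L]$. After step 1, the algorithm repeats steps 2 and 3.
\begin{enumerate}[1)]
\item \textbf{Initialization.} Every $x_{b,k}$ consists of $b$ empty blocks.
\item \textbf{Offspring generation.} Choose $b$ with probability proportional to $2^{-b}$, and choose $k$ uniformly. Obtain $y$ by applying $K$ successive random operations to a copy of $x_{b,k}$, where $K-1\sim\mathrm{Pois}(1)$.
\item \textbf{Selection.} Evaluate $\acc(y)$. For every $k'$ with $f_{k'}(y)\ge f_{k'}(x_{b,k'})$, replace $x_{b,k'}$ by $y$.
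\end{enumerate}
Following~\cite{lqs}, we call a single operation a \emph{local mutation} and the above choice of $K$ \emph{global mutation}. The \emph{$k$-th output} is a network with the largest $f_k$ among $x_{1,k},\dots,x_{L,k}$.

A \emph{random scale} is a number $2^{-\xi}$ with $\xi$ uniform on $[0,L]$. This is a continuous form of harmonic mutation~\cite{drww,flw}. An operation chooses a block $P$ uniformly and applies one of the following, each with probability $1/4$.
\begin{itemize}
\item \emph{Addition.} Add a neuron with $a$ uniform on the unit sphere and $a_0$ uniform on $[-\sqrt D,\sqrt D]$.
\item \emph{Recombination.} Choose a corner $J$ uniformly and independent random scales $t_j$. Add the neuron obtained by normalizing $\sum_{j\in J}s_j/t_j-1$.
\item \emph{Removal.} Delete a uniformly chosen neuron, if there is one.
\item \emph{Modification.} Choose a uniform point $o\in P$, a uniform point $q$ on a uniformly chosen facet, and a random scale $t$. Put $z=q+t(q-o)$. Replace every neuron $s$ of the block with $s(z)<0$ by $s-s(z)$.
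\end{itemize}
Recombination and Modification do nothing if $|P|=0$. All other weights are inherited, and no operation looks at the data. The runtime is the number of generations, each of which costs one evaluation. A population member has $f_k\ge0$ and hence at most $m$ neurons. For fixed $D$, a generation therefore takes expected time polynomial in $m$ in real arithmetic.

\section{Constructing an Analyzable Problem Class}

This section specifies the problems and relates training accuracy to volume. It then defines the levels through which the population passes.

\subsection{Problem Definition}

A problem is a distribution of pairs $(U,Y)\in\Omega\times\{-1,+1\}$. The training set consists of $m$ independent examples $(U_i,Y_i)$. Let $\psi(u)=\mathbb E[Y\mid U=u]$, and let $\err(x)$ be the probability that $x$ misclassifies $(U,Y)$. Fix $\kappa\ge2$. From now on, all constants, including those in asymptotic notation, depend only on $D$ and $\kappa$.

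\begin{definition}[Regular problem]
A problem is \emph{regular} if $U$ has a density $p$ with $1/\kappa\le p\le\kappa$ on $\Omega$. It has \emph{bounded noise} if $|\psi|\ge1/\kappa$ on $\Omega$. In that case, $\loss(x)$ denotes $\err(x)$ minus the Bayes error. Otherwise, $\loss(x)=\err(x)$.
\end{definition}

\begin{definition}[Separated network]
A network with blocks $Q_1,\dots,Q_r$, $r\ge1$, is \emph{separated} if each $Q_i$ has volume at least $1/\kappa$ and any two are at distance at least $1/\kappa$.
\end{definition}

A separated network has $r\le\kappa$ blocks. It serves only for comparison: the labels need not come from it, and the networks in the population need not be separated.

\subsection{Fitness Function Estimation}

For $A\subseteq\Omega$, put
\[
w(A)=\int_Ap\psi,\qquad \hat w(A)=\frac1m\sum_{i:\,U_i\in A}Y_i .
\]
Then $\acc(x)$ equals $\hat w(S(x))$ plus a term independent of $x$. The next lemma is proved in the Appendix.

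\begin{lemma}\label{lem:sample}
Let $\gamma=C_\gamma(\ln m)/m$ for a sufficiently large constant $C_\gamma$. On a regular problem, with probability at least $1-1/m$, the inequality
\[
|\hat w(A)-w(A)|\le\frac{|A|}{2\kappa^2}+j\gamma
\]
holds simultaneously in the following cases: $A\subseteq\Omega$ is convex and $j=1$; or $A=S(x)\setminus S(x')$ for networks $x,x'$ and $j\ge\max\{1,N(x)+N(x')\}$.
\end{lemma}

Until Section~\ref{sec:lower}, fix a regular problem and a training set with this property. Fix also $n\ge1$ and a separated network $x^*$ with blocks $Q_1,\dots,Q_r$ and at most $n$ neurons. Write $S^*=S(x^*)$ and $\beta=\kappa^{-2}$. Let $y^*(u)$ be the prediction of $x^*$, and let
\[
Z=\{u\in\Omega: y^*(u)\psi(u)<1/\kappa\}
\]
be the set on which this prediction is unreliable. At points of $Z$ it is wrong with probability at least $1/4$, so $\err(x^*)\ge|Z|/(4\kappa)$. Under bounded noise, $\loss(x^*)=\int_Zp|\psi|\ge\beta|Z|$. In either case,
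\begin{equation}\label{eq:Z}
|Z|\le2\kappa^2\loss(x^*),\qquad \loss(x)\le\loss(x^*)+\kappa|S(x)\sd S^*| .
\end{equation}
We have $y^*p\psi\ge\beta$ outside $Z$, and $|p\psi|\le\kappa$ everywhere. For $A$ and $j$ as in Lemma~\ref{lem:sample}, it follows that
\begin{align}
\hat w(A)&\ge\tfrac\beta2|A|-2\kappa|A\setminus S^*|-2\kappa|A\cap Z|-j\gamma,\label{eq:plus}\\
-\hat w(A)&\ge\tfrac\beta2|A|-2\kappa|A\cap Z|-j\gamma\qquad\text{if }A\cap S^*=\emptyset.\label{eq:minus}
\end{align}
These inequalities bound the gain in accuracy when $A$ is added to or removed from the positive region.

\subsection{Solution Space Partition}\label{sec:levels}

Call $k\in[0..L]$ \emph{admissible} if $\lambda_k\ge4\gamma$ and $\loss(x^*)\le\lambda_kn$. Every smaller index is then admissible too. We take $C_\gamma$ so large that $4\gamma\le\lambda_k\le2$ implies $\lambda_k\ge2\sqrt D/m$ and $L\ge\kappa$. For admissible $k$, define a distance and a shifted fitness by
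\begin{align*}
d_k(x)&=|S(x)\sd S^*|+\lambda_k(N(x)+n),\\
V_k(x)&=\acc(x^*)-f_k(x)+5\kappa^3\lambda_kn .
\end{align*}

\begin{lemma}\label{lem:potential}
For admissible $k$ and every network $x$, we have $\frac\beta2d_k(x)\le V_k(x)\le6\kappa^3d_k(x)$.
\end{lemma}
\begin{proof}
Abbreviate $S=S(x)$, $N=N(x)$ and $\lambda=\lambda_k$. Then
\[
V_k(x)=\hat w(S^*\setminus S)-\hat w(S\setminus S^*)+\lambda N+5\kappa^3\lambda n.
\]
Apply \eqref{eq:plus} and \eqref{eq:minus} with $j=N+n$. Since $2\kappa|Z|\le4\kappa^3\lambda n$ and $2\gamma\le\lambda/2$, we get
\[
V_k(x)\ge\tfrac\beta2|S\sd S^*|+\tfrac12\lambda N+(\kappa^3-\tfrac12)\lambda n.
\]
In the other direction, Lemma~\ref{lem:sample} gives $V_k(x)\le(\kappa+\frac\beta2)|S\sd S^*|+\frac32\lambda N+(5\kappa^3+\frac12)\lambda n$.
\end{proof}

For a constant $C_1$ chosen in Section~\ref{sec:global}, level $k$ divides the networks into the set
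\[
\chi_k=\{x:V_k(x)\le C_1\lambda_kn\}
\]
and its complement. We say that level $k$ is \emph{reached} when $x_{r,k}\in\chi_k$. The network $x_{r,k}$ minimizes $V_k$ over all $r$-block networks seen so far, so a level is never lost. Since $V_k\le V_{k-1}$, reaching level $k-1$ implies
\begin{equation}\label{eq:warm}
V_k(x_{r,k})\le2C_1\lambda_kn .
\end{equation}

\section{Runtime Analysis}

We first state the main result. Section~\ref{sec:local} analyzes one local mutation, Section~\ref{sec:global} analyzes the whole run, and Section~\ref{sec:lower} gives the lower bound.

\begin{theorem}\label{thm:main}
Fix $D\ge2$ and $\kappa\ge2$, and consider a regular problem. With probability at least $1-1/m$ over the training set, the following holds for all $n\ge1$ and all $k\in[0..L]$ with $\lambda_k\ge4\gamma$. Suppose that some separated network with at most $n$ neurons has loss at most $\lambda_kn$. Then there is a random generation $T$ with
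\[
\mathbb E[T]=O\big(n^{\lfloor D/2\rfloor}\log^{D+2}m\big)
\]
from which on the $k$-th output has $O(n)$ neurons and loss $O(\lambda_kn)$.
\end{theorem}

Choosing $\lambda_k\in[\varepsilon/n,2\varepsilon/n)$ gives the following form.

\begin{corollary}\label{cor:main}
On a regular problem, suppose that a separated network with at most $n$ neurons has loss at most $\varepsilon\in(0,1]$, and let $m\ge4C_\gamma(n/\varepsilon)\ln m$. With probability at least $1-1/m$ over the training set, the population contains a network with $O(n)$ neurons and loss $O(\varepsilon)$ after an expected $O(n^{\lfloor D/2\rfloor}\log^{D+2}m)$ generations.
\end{corollary}

The corollary also holds with $\err$ in place of $\loss$, since the Bayes error is at most $\err(x^*)$. One run serves all pairs $(n,\varepsilon)$ at once.

The output can be chosen without knowing $n$, $\varepsilon$ or $\kappa$. For large $m$, take the smallest $\lambda_k\ge(\ln^2m)/m$. For each separated $x^*$, Theorem~\ref{thm:main} with $n=N(x^*)+1+\lceil\loss(x^*)/\lambda_k\rceil$ gives loss
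\[
O\Big(\loss(x^*)+(N(x^*)+1)\frac{\ln^2m}{m}\Big)
\]
in expected time polynomial in $m$.

This covers curved decision boundaries. Suppose that the noise is bounded and that $\{\psi>0\}$ is a convex set of volume at least $1/\kappa$. It has an outer polytope with at most $n$ facets and excess volume $O(n^{-2/(D-1)})$~\cite{dudley}. The loss is therefore $O(((\ln^2m)/m)^{2/(D+1)})$. This exponent is the minimax one in the related regression model of~\cite{brunel}.

\subsection{Local Mutation}\label{sec:local}

Fix an admissible $k$ and write $\lambda=\lambda_k$. By \eqref{eq:Z}, $|Z|=O(\lambda n)$. For a network $x$ and its offspring $y$ under local mutation, put
\[
\Delta=\mathbb E\big[(f_k(y)-f_k(x))_+\big],\qquad H=(N(x)+1)^{\lfloor D/2\rfloor}L^D .
\]

\begin{theorem}\label{thm:drift}
There are constants $c_0,C_0>0$ such that every network $x$ with $r$ blocks and $|S(x)\sd S^*|\le c_0$ satisfies
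\[
d_k(x)\le C_0(\lambda n+H\Delta).
\]
\end{theorem}

The proof matches the blocks of $x$ with those of $x^*$ and bounds three parts of the distance in turn. Recombination removes wrongly accepted points, Removal deletes surplus neurons, and Modification recovers wrongly rejected points. The set $Z$ can spoil any single move. We therefore average over many moves whose regions overlap so little that $Z$ is charged only a constant number of times.

We start with the matching. Let $c_0=(8\kappa\sqrt D)^{-D}/(4\kappa^2)$, and let $x$ be as in the theorem. Since $|Q_i\cap S(x)|\ge1/(2\kappa)$ and $r\le\kappa$, some block $P_i$ of $x$ has
\begin{equation}\label{eq:fat}
|P_i\cap Q_i|\ge1/(2\kappa^2).
\end{equation}
This block lies within distance $1/(4\kappa)$ of $Q_i$. Otherwise, by convexity, it would contain a point at exactly that distance. The part of $P_i$ within $1/(8\kappa)$ of this point would avoid $S^*$ and, by (F2), have volume greater than $c_0$.

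Consequently, $P_1,\dots,P_r$ are distinct, and they are all the blocks of $x$. Call a set \emph{near} $P_i$ if all its points are within distance $1/(4\kappa)$ of $P_i$. Such a set meets no $P_j$ or $Q_j$ with $j\ne i$. Changes near one block can thus be analyzed without regard to the others. We fix one pair $(P,Q)=(P_i,Q_i)$.

A \emph{cap} of a convex body $W$ is a set $A=\{u\in W:h(u)\le0\}$ of positive volume, where $h$ is affine. Its \emph{core} is $A^\eta=c_A+(1-\eta)(A-c_A)$, where $c_A$ is the centroid. Note that $|A\setminus A^\eta|\le D\eta|A|$. We also put $\hat A=A+D^2(A-A)$. The next lemma is a variant of the cap covering technique of~\cite{elr,bl}, and is proved in the Appendix.

\begin{lemma}\label{lem:caps}
Let $\mathcal A$ be a finite family of caps of $W$, and let $0<\eta\le1/(2D)$. There are a subfamily $\mathcal M$ with pairwise disjoint cores and convex bodies $A^+$, $A\in\mathcal M$, such that every $\hat B$ with $B\in\mathcal A$ lies in some $A^+$, and
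\[
|A^+|\le(18D^4/\eta)^D|A|,\qquad \sum_{A\in\mathcal M}|A|\le2\Big|\bigcup\mathcal A\Big| .
\]
\end{lemma}

\begin{lemma}[Recombination]\label{lem:rec}
$|P\setminus Q|=O(\lambda n+H\Delta)$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ consist of the caps $\{u\in P:h(u)\le0\}$ of volume at least $\lambda$, where $h$ ranges over the neurons of $Q$. Their union has volume at least $|P\setminus Q|-\lambda n$. Put $c_1=(4D^2)^{-D}$ and $\eta=\beta c_1/(8\kappa D)$. Lemma~\ref{lem:caps} gives a subfamily $\mathcal M$ with disjoint cores and
\begin{equation}\label{eq:cover}
|P\setminus Q|\le\lambda n+O\Big(\sum_{A\in\mathcal M}|A|\Big).
\end{equation}

Let $A\in\mathcal M$. After rescaling, \eqref{eq:dual} gives a corner $J$, with vertex $v$, such that $A=\{u\in P:\sum_{j\in J}\alpha_js_j(u)\le1\}$. A slab of width $\delta$ meets $\Omega$ in volume at most $\sqrt D\delta$. Hence $\alpha_j\le\sqrt D/\lambda$, and $\alpha_j'=\max\{1,\alpha_j\}$ satisfies $2\alpha_j'\le2^L$.

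Let $\mathcal E_A$ be the event that Recombination is applied to $P$, chooses $J$, and draws $1/t_j\in[\alpha_j',2\alpha_j']$ for all $j\in J$. Each condition on a scale has probability $1/L$, so $\Pr(\mathcal E_A)=\Omega(1/H)$. On this event, the new neuron removes the convex set
\[
A'=\Big\{u\in P:\sum_{j\in J}s_j(u)/t_j<1\Big\}\subseteq A\setminus Q .
\]
On $P$ we have $0\le s_j\le\sqrt D$. Thus $\sum_js_j/t_j\le2+2D^{3/2}<4D^2$ on $A$. It follows that $A'\supseteq v+(A-v)/(4D^2)$ and $|A'|\ge c_1|A|$. By \eqref{eq:minus} and the choice of $\eta$, the fitness increases by
\[
-\hat w(A')-\lambda\ \ge\ \tfrac14\beta c_1|A|-2\kappa|A^\eta\cap Z|-2\lambda .
\]

More than half of $A'$ lies in $A^\eta$. Since the cores are disjoint, so are the events $\mathcal E_A$. Summing over $\mathcal M$, which has at most $n$ members, we obtain
\[
\tfrac14\beta c_1\sum_{A\in\mathcal M}|A|-2\kappa|Z|-2\lambda n\le O(H\Delta).
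\]
Together with \eqref{eq:cover}, this proves the lemma.
\end{proof}

The next proof uses the selection argument behind quantitative Helly theorems~\cite{bkp}.

\begin{lemma}[Removal]\label{lem:rem}
$\lambda N_P=O(\lambda n+|P\setminus Q|+H\Delta)$.
\end{lemma}
\begin{proof}
Deleting neuron $j$ adds the set $R_j$ of points of $\Omega$ that are rejected by $j$ and by no other neuron of the block. The sets $R_j$ are convex and disjoint. We mark $O(n)$ neurons and show that the others are cheap to delete on average.

First, mark $j$ if $R_j$ is not near $P$. By \eqref{eq:fat} and (F2), applied to the convex set $P\cup R_j$, such an $R_j$ has volume $\Omega(1)$. This marks $O(1)$ neurons.

Next, for each neuron $h$ of $Q$, consider $A_h=\{u\in P:h(u)\le0\}$. If $|A_h|=0$, then $\min_Ph\ge0$. By \eqref{eq:dual}, some $D$ constraints of $P$ imply $h\ge0$, and we mark the neurons among them.

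If $|A_h|>0$, choose affine coordinates in which the ellipsoid $e+E$ of (F3) for $A_h$ is the unit ball. Then $A_h\subseteq[-D,D]^D$. By duality, each of the $2D$ inequalities of this cube follows from at most $D$ of the inequalities defining $A_h$. Mark the at most $2D^2$ neurons of $P$ that occur. Every point of $\Omega$ that satisfies $h\le0$ and is accepted by the marked neurons lies in this cube, and hence in $\hat A_h$.

For unmarked $j$, all marked neurons accept every point of $R_j$. So $R_j\setminus Q$ lies in the union of the sets $\hat A_h$ with $|A_h|>0$. By Lemma~\ref{lem:caps} with $\eta=1/(2D)$, this union has volume $O(|P\setminus Q|)$. Deleting an unmarked $j$ increases the fitness by $\lambda+\hat w(R_j)$. By \eqref{eq:plus} and disjointness,
\[
\sum_{j\text{ unmarked}}(\lambda+\hat w(R_j))\ge\tfrac34\lambda\big(N_P-O(n)\big)-O(|P\setminus Q|)-2\kappa|Z| .
\]
Each deletion has probability $\Omega(1/H)$, so the left side is at most $O(H\Delta)$.
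\end{proof}

Enlarging a block is the most delicate part. Several nearly parallel neurons may reject the same points, so that moving only one of them gains almost nothing. For this reason Modification moves all neurons that reject $z$.

\begin{lemma}[Modification]\label{lem:mod}
$|Q\setminus P|=O(\lambda n+\lambda N_P+|P\setminus Q|+H\Delta)$.
\end{lemma}
\begin{proof}
By \eqref{eq:fat} and (F3), $P\cap Q$ contains a ball of constant radius $2\rho$. With constant probability, Modification is applied to $P$ with $o$ in the concentric ball of radius $\rho$. It suffices to prove the bound for each such $o$, with $\Delta$ replaced by the conditional expectation $\Delta_o$.

Take $o$ as the origin. Write the constraints of $P$ as $\ell_i(u)\le1$ with $\ell_i$ linear, and let $\|u\|_P=\max_i\ell_i(u)$. Define $\|u\|_Q$ in the same way. On $\Omega$ we have $\|u\|_P\le\Gamma:=\sqrt D/\rho$. Let $I$ contain one constraint index $i$ for each facet $F_i$ of $P$. Let $\nu$ be the measure on $\partial P$ that is uniform on each $F_i$, with total mass $\nu_i=|\operatorname{conv}(\{0\}\cup F_i)|$. In the coordinates $u=(1+t)q$, $q\in\partial P$, the volume element is
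\begin{equation}\label{eq:polar}
D(1+t)^{D-1}\,dt\,d\nu(q).
\end{equation}
Put $\eta=\beta/(24\kappa D)$ and $\theta=\min\{\eta/2,\,1/(4\kappa\sqrt D)\}$.

\medskip\noindent\emph{Step 1: the added regions overlap little.}
For $z\in\Omega\setminus P$, Modification changes $P$ into
\[
P_z=\{u:\ell_i(u)\le\max\{1,\ell_i(z)\}\text{ for all }i\}.
\]
Let $R(z)=P_z\setminus P$. The pyramids with apex $z$ over the facets that $z$ violates have disjoint interiors, which lie in $R(z)$. Hence
\begin{equation}\label{eq:pyramid}
|R(z)|\ge\omega(z):=\sum_{i\in I}\nu_i(\ell_i(z)-1)_+>0 .
\end{equation}
The formula for $\omega$ defines a convex function on $\mathbb R^D$.

Let $u\in R(z)$ and $u'=\eta z+(1-\eta)u$. By convexity $u'\in P_z$, which implies $P_{u'}\subseteq P_z$. Whenever $\ell_i(u)>1$, we have $\ell_i(u)\le\ell_i(z)$ and therefore $\ell_i(u)\le\ell_i(u')$. Thus
\[
u'\in R(z),\qquad u\in R(u'),\qquad R(u')\subseteq R(z).
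\]
In particular, $R^\eta(z)=\eta z+(1-\eta)R(z)$ is a subset of $R(z)$ that misses at most a fraction $D\eta$ of its volume.

Now fix $u'\in\Omega\setminus P$. Every $z$ with $u'\in R^\eta(z)$ lies in $(u'-(1-\eta)R(u'))/\eta$, a set of volume at most $\eta^{-D}|R(u')|$. Every such $z$ also has $|R(z)|\ge|R(u')|$. By Fubini's theorem, every measurable set $X$ satisfies
\begin{equation}\label{eq:overlap}
\int_{\Omega\setminus P}\frac{|R^\eta(z)\cap X|}{|R(z)|}\,dz\le\eta^{-D}|X| .
\end{equation}

\medskip\noindent\emph{Step 2: controlling the part added outside $Q$.}
Define
\begin{align*}
G&=\{z:0<\|z\|_P-1\le\theta(1-\|z\|_Q)\},\\
Z'&=\{u:1<\|u\|_P\le2,\ \|u\|_Q-1\ge2(\|u\|_P-1)\}.
\end{align*}
The set $G$ lies in the interior of $Q$ and outside $P$. We claim that
\begin{equation}\label{eq:radial}
|G|\ge c_2|Q\setminus P|\quad\text{with }c_2=\theta/(2\Gamma^D),\qquad |Z'|\le3\cdot2^D|P\setminus Q| .
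\end{equation}
To see this, integrate \eqref{eq:polar} along the ray through $q\in\partial P$, and put $g=\|q\|_Q$. Since $q/g\in\Omega$, we have $g\ge1/\Gamma$.

If $g<1$, the ray contributes $g^{-D}-1\le D\Gamma^D(1-g)$ to $|Q\setminus P|$. Its points with $0<t\le\theta(1-g)/2$ lie in $G$, and they contribute at least $D\theta(1-g)/2$. This proves the first claim.

A point of $Z'$ on the ray has $0<t\le1$ and $(1+t)(g-1)\ge t$. This forces $g>1$ and $t\le\min\{1,2(g-1)\}\le3(1-1/g)$. Since $(1+t)^D-1\le2^Dt$, the ray contributes at most $3\cdot2^D(1-g^{-D})$ to $|Z'|$. It contributes $1-g^{-D}$ to $|P\setminus Q|$, which proves the second claim.

Let $z\in G$. Every $u\in R(z)$ has $\|u\|_P\le\|z\|_P\le1+\theta$, so $R(z)$ is near $P$. If $\eta z+(1-\eta)u\notin Q$, convexity of $\|\cdot\|_Q$ gives
\[
(1-\eta)(\|u\|_Q-1)>\eta(1-\|z\|_Q)\ge2(\|z\|_P-1)\ge2(\|u\|_P-1),
\]
so $u\in Z'$. Hence $|R^\eta(z)\setminus Q|\le|R(z)\cap Z'|$. Using $|R(z)\setminus R^\eta(z)|\le D\eta|R(z)|$ three times, we obtain
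\begin{equation}\label{eq:spill}
|R(z)\setminus Q|+|R(z)\cap Z|\le3D\eta|R(z)|+|R^\eta(z)\cap Z'|+|R^\eta(z)\cap Z| .
\end{equation}

\medskip\noindent\emph{Step 3: controlling the sampling error.}
Let $j(z)$ be the number of $i\in I$ with $\ell_i(z)>1$. Classifying the points of $R(z)$ by the first facet they violate splits $R(z)$ into at most $j(z)$ convex sets. Thus \eqref{eq:plus} holds for $R(z)$ with $j=j(z)$. We now discard the points $z$ for which this bound may be too weak.

Apply Lemma~\ref{lem:caps}, with parameter $1/(2D)$, to those sets $A_i=\{u\in Q:\ell_i(u)\ge1\}$, $i\in I$, that have positive volume. It yields $\mathcal M$ with $\sum_{A\in\mathcal M}|A^+|\le C_2|Q\setminus P|$ for a constant $C_2\ge1$. Put $\sigma=c_2/(4C_2)$ and $\tau=\sigma/(D\Gamma^DM(\sigma))$. For $A\in\mathcal M$, consider the convex set
\[
T_A=\{z\in A^+\cap\Omega:\omega(z)\le\tau|A^+|\}.
\]
We show that $|T_A\setminus P|\le2\sigma|A^+|$, and may assume $|T_A|>0$. By (F1), all but $\sigma|A^+|$ of its volume lies in the convex hull of at most $M(\sigma)$ points $z_l\in T_A$. On this hull, $\ell_i\le1+\delta_i\le\Gamma$, where $\delta_i=\max_l(\ell_i(z_l)-1)_+$. By \eqref{eq:polar}, the part of the hull outside $P$ has volume at most
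\[
\sum_{i\in I}\nu_i\big((1+\delta_i)^D-1\big)\le D\Gamma^D\sum_{i\in I}\nu_i\delta_i\le D\Gamma^D\sum_l\omega(z_l)\le\sigma|A^+| ,
\]
as required.

Obtain $G'$ from $G$ by deleting all sets $T_A$ and all points with $\|z\|_P<1+2^{-L}$. The first deletion costs volume at most $c_2|Q\setminus P|/2$, and the second at most $2^{D-L}=O(\lambda)$. Therefore
\begin{equation}\label{eq:Gprime}
|G'|\ge\tfrac12c_2|Q\setminus P|-O(\lambda).
\end{equation}
Suppose that $z\in G'$ violates facet $i$. Then $i$ is a neuron, $|A_i|>0$, and $z\in A_i\subseteq A^+$ for some $A\in\mathcal M$. Since $z\notin T_A$, \eqref{eq:pyramid} gives $|R(z)|>\tau|A^+|\ge\tau|A_i|$. Each neuron thus contributes at most $1/\tau$ to the following integral:
\begin{equation}\label{eq:count}
\int_{G'}\frac{j(z)}{|R(z)|}\,dz\le\frac{N_P}{\tau}.
\end{equation}

\medskip\noindent\emph{Step 4: the expected improvement.}
Let $z=(1+t)q\in G'$ with $q\in F_i$. Then $t\in[2^{-L},1]$, where the random scale has density $1/(tL\ln2)$. By \eqref{eq:polar}, Modification proposes $z$ with density at least
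\[
\frac1{(N_P+2D)\,\nu_i\,tL\ln2\cdot D(1+t)^{D-1}}=\Omega\Big(\frac1{H|R(z)|}\Big),
\]
because $\nu_it\le\omega(z)\le|R(z)|$. The number of neurons does not change. By \eqref{eq:plus}, \eqref{eq:spill} and the choice of $\eta$, the fitness increases by
\[
\hat w(R(z))\ge\tfrac\beta4|R(z)|-2\kappa|R^\eta(z)\cap Z'|-2\kappa|R^\eta(z)\cap Z|-j(z)\gamma .
\]
Divide by $|R(z)|$, integrate over $G'$, and use \eqref{eq:overlap} and \eqref{eq:count}:
\[
\tfrac\beta4|G'|-2\kappa\eta^{-D}(|Z'|+|Z|)-\frac{\gamma N_P}{\tau}\le\int_{G'}\frac{\hat w(R(z))_+}{|R(z)|}\,dz=O(H\Delta_o).
\]
The lemma follows from \eqref{eq:radial}, \eqref{eq:Gprime}, $|Z|=O(\lambda n)$ and $\gamma\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Substitute Lemma~\ref{lem:rec} into Lemma~\ref{lem:rem}, and both into Lemma~\ref{lem:mod}. This gives $|P_i\sd Q_i|+\lambda N_{P_i}=O(\lambda n+H\Delta)$ for every $i$. Sum over the $r\le\kappa$ blocks, and use $S(x)\sd S^*\subseteq\bigcup_i(P_i\sd Q_i)$.
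\end{proof}

\subsection{Global Mutation}\label{sec:global}

We divide the run into two phases. In the first, one global mutation creates a rough approximation of constant size. In the second, local mutations pass through the levels of Section~\ref{sec:levels}. We use the additive drift theorem~\cite{heyao}: if a nonnegative process starts at most at $v$ and decreases by at least $\delta$ in conditional expectation at each step before a stopping time $T$, then $\mathbb E[T]\le v/\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event of Lemma~\ref{lem:sample} does not depend on $x^*$, $n$ or $k$, and we assume that it holds. Let $x^*$ be the network in the statement. All levels below are admissible. Put $v_0=\beta c_0/2$. By Lemma~\ref{lem:potential}, $V_k(x)\le v_0$ implies $|S(x)\sd S^*|\le c_0$.

\emph{Phase 1.} Put $\delta_0=v_0/(12\kappa^3)$. By (F1), some network $x'$ with $r$ blocks and at most a constant number $N_0$ of neurons has $|S(x')\sd S^*|\le\delta_0/2$. We may drop neurons that accept all of $\Omega$, so all biases lie in $[-\sqrt D,\sqrt D]$. Two neurons that differ by at most $\delta$ on $\Omega$ disagree on a set of volume at most $2\sqrt D\delta$. For constant $\delta$, Addition creates such an approximation of a prescribed neuron, in a prescribed block, with constant probability.

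Since $\lambda_0=2$, the network $x_{r,0}$ always consists of empty blocks. It is chosen as the parent with probability $\Omega(1/L)$. If $N(x')\ge1$, then $K=N(x')$ with constant probability; otherwise $x'$ is the initial network. So after an expected $O(L)$ generations, an $r$-block network $y$ with $N(y)\le N_0$ and $|S(y)\sd S^*|\le\delta_0$ has appeared. Put $c_3=\delta_0/(N_0+1)$. From then on, Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:close}
V_k(x_{r,k})\le V_k(y)\le v_0\qquad\text{whenever }\lambda_kn\le c_3 .
\end{equation}

\emph{Phase 2.} Set $C_1=6\kappa^3\max\{1+1/c_3,\ C_0+1\}$. The initial network has $V_k\le6\kappa^3(1+\lambda_kn)$. Hence all levels with $\lambda_kn>c_3$, including level $0$, are reached at initialization.

Now let $\lambda_kn\le c_3$, and suppose that level $k-1$ is reached but level $k$ is not. Write $x=x_{r,k}$. By \eqref{eq:warm} and Lemma~\ref{lem:potential}, $N(x)=O(n)$, so $H=O(n^{\lfloor D/2\rfloor}L^D)$. Since $x\notin\chi_k$, the same lemma gives $d_k(x)>(C_0+1)\lambda_kn$. By \eqref{eq:close}, Theorem~\ref{thm:drift} applies and yields $\Delta\ge\lambda_kn/(C_0H)$.

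A generation chooses $x$ as the parent and $K=1$ with probability $\Omega(1/L)$. No generation increases $V_k(x_{r,k})$. Its expected decrease is therefore
\[
\Omega\Big(\frac{\lambda_kn}{n^{\lfloor D/2\rfloor}L^{D+1}}\Big).
\]
It is nonnegative and starts at most at $2C_1\lambda_kn$. By additive drift, level $k$ is reached after an expected $O(n^{\lfloor D/2\rfloor}L^{D+1})$ further generations. Summing over at most $L$ levels gives the runtime bound.

Once level $k$ is reached, the $k$-th output belongs to $\chi_k$ forever. By Lemma~\ref{lem:potential}, it has $d_k=O(\lambda_kn)$. So it has $O(n)$ neurons and, by \eqref{eq:Z}, loss $O(\lambda_kn)$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

Finally, we compare the algorithm with arbitrary search methods. Such a method may evaluate networks of any size, remember all results, and use unlimited computation.

\begin{theorem}\label{thm:lower}
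Let $D\ge2$, let $n$ be sufficiently large, and let $m\ge n^{12}$. Consider a randomized algorithm that accesses the training set only through at most $n/5$ evaluations of $\acc$. There is a problem with uniform inputs, classified without error by one block with $n$ neurons and volume at least $1/2$, on which the algorithm returns a classifier of error at most $m^{-1/2}$ with probability less than $1/2$.
\end{theorem}
\begin{proof}
We use a counting argument. Put $M=\lceil(m+1)^{1/5}\rceil$ and $\delta=1/(8n^2M)$. For $e\in[0..M-1]^{n+1}$, let $g_e$ interpolate the points
\[
\big(i/n,\ (i/n)^2/4+\delta e_i\big),\qquad i\in[0..n],
\]
linearly. Its second differences are at least $1/(2n^2)-1/(4n^2)>0$, and its values lie in $[0,3/8]$. Hence $\{u\in\Omega:u_2\ge g_e(u_1)\}$ is a block with $n$ neurons and volume at least $1/2$. Label its points $+1$ and all others $-1$.

Two different functions $g_e$ differ by at least $\delta$ at some node. Their difference is affine on an adjacent interval, so their $L_1$ distance is at least $\delta/(4n)=1/(32n^3M)$. For large $n$, this exceeds $2m^{-1/2}$. A classifier therefore has error at most $m^{-1/2}$ on at most one of the $M^{n+1}$ problems.

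Each evaluation has $m+1$ possible results. With its random choices fixed, the algorithm has at most $(m+1)^{n/5}$ possible outputs. On a uniformly chosen problem, it succeeds with probability at most $(m+1)^{n/5}/M^{n+1}<1/2$.
\end{proof}

For $m=n^{12}$ and $D\in\{2,3\}$, Corollary~\ref{cor:main} shows that our algorithm attains error $m^{-1/2}$ on these problems in an expected $O(n\log^{D+2}n)$ evaluations, with high probability over the training set.

\section{Conclusion}

We have analyzed an ENAS algorithm that finds both an architecture and its weights from training accuracy alone. In fixed dimension, with an input density bounded above and below on the cube and enough examples, it matches the size and the error of every separated network up to constant factors. The labels may be arbitrary. In two and three dimensions, its number of evaluations is optimal up to logarithmic factors.

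The result has limits. The constants are large and grow at least exponentially with $D$ in our proof, and we report no experiments. For $D\ge4$, there is a gap between $\Omega(n)$ and the factor $n^{\lfloor D/2\rfloor}$, which comes only from the choice of a corner. The comparison network must have a bounded number of separated blocks, so the result does not cover problems with many small touching regions, such as \textsc{Uniform}. Treating those problems, and networks whose depth evolves, remains open.

\begin{thebibliography}{99}
\bibitem{bkp} I. B\'ar\'any, M. Katchalski and J. Pach. Quantitative Helly-type theorems. \emph{Proc. Amer. Math. Soc.} 86, 1982.
\bibitem{bl} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem{baum} E. B. Baum. On learning a union of half spaces. \emph{J. Complexity} 6, 1990.
\bibitem{br} A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. \emph{NIPS}, 1988.
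\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{bg} H. Br\"onnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.} 14, 1995.
\bibitem{brunel} V.-E. Brunel. Adaptive estimation of convex sets and convex polytopes from noisy data. arXiv:1211.3224, 2012.
\bibitem{drww} M. Dietzfelbinger, J. E. Rowe, I. Wegener and P. Woelfel. Precision, local search and unimodal functions. \emph{Algorithmica} 59, 2011.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{egr} T. Eden, L. Glinskih and S. Raskhodnikova. Fast agnostic learners in the plane. arXiv:2510.18057, 2025.
\bibitem{lemonade} T. Elsken, J. H. Metzen and F. Hutter. Efficient multi-objective neural architecture search via Lamarckian evolution. \emph{ICLR}, 2019.
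\bibitem{elr} G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17, 1970.
\bibitem{fischer95} P. Fischer. More or less efficient agnostic learning of convex polygons. \emph{COLT}, 1995.
\bibitem{flw} P. Fischer, E. L. Larsen and C. Witt. First steps towards a runtime analysis of neuroevolution. \emph{FOGA}, 2023. arXiv:2307.00799.
\bibitem{heyao} J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. \emph{Artif. Intell.} 127, 2001.
\bibitem{lqs} Z. Lv, C. Qian and Y. Sun. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.
\bibitem{mcc} Z. Lv, C. Qian, Y. Liu, J. Fan and Y. Sun. Runtime analysis of evolutionary NAS for multiclass classification. \emph{ICML}, 2025. arXiv:2506.06019.
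\bibitem{mcmullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{real} E. Real \emph{et al.} Large-scale evolution of image classifiers. \emph{ICML}, 2017.
\bibitem{neat} K. O. Stanley and R. Miikkulainen. Evolving neural networks through augmenting topologies. \emph{Evol. Comput.} 10, 2002.
\bibitem{moead} Q. Zhang and H. Li. MOEA/D: a multiobjective evolutionary algorithm based on decomposition. \emph{IEEE Trans. Evol. Comput.} 11, 2007.
\end{thebibliography}

\section{Appendix}

We give the proofs of Lemmas~\ref{lem:sample} and~\ref{lem:caps}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem~5.1]{bbl}. Suppose that a class of sets has at most $\Pi$ traces on any $2m$ points. Then, with probability at least $1-2\delta$, the true and empirical measures $\mu,\hat\mu$ of every member satisfy
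\[
|\mu-\hat\mu|\le2\sqrt{\max\{\mu,\hat\mu\}\,\ln(4\Pi/\delta)/m}.
\]

For an integer $j\ge1$, consider the sets $A\times\{+1\}$ and $A\times\{-1\}$, where $A=S(x)\setminus S(x')$ and $N(x)+N(x')\le j$. We allow $x'$ to have no blocks. A neuron has at most $(2m+1)^{D+1}$ patterns on $2m$ points. An ordered list of at most $j$ neurons can be divided into blocks and two networks in $2^{O(j)}$ ways, since empty blocks matter only through their presence. Hence $\ln\Pi=O(j\ln m)$.

Take $\delta=m^{-j}/4$. The failure probabilities sum over $j$ to at most $1/m$. Outside the failure event, $\mu\le\kappa|A|$ and the inequality of arithmetic and geometric means give, for every $\sigma\in(0,1)$,
\begin{equation}\label{eq:relative}
|\mu-\hat\mu|\le\sigma|A|+O\Big(\frac{j\ln m}{\sigma m}\Big).
\end{equation}

Let $A\subseteq\Omega$ be convex. If $|A|=0$, it lies in a hyperplane, which is a block with two neurons, so its empirical measure is $O((\ln m)/m)$. Otherwise, apply \eqref{eq:relative} to $A_{\rm in}$ and $A_{\rm out}\cap\Omega$ from (F1). By monotonicity of measures, the deviation for $A$ and either label is at most
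\[
\kappa\sigma|A|+\sigma(1+\sigma)|A|+O\Big(\frac{M(\sigma)\ln m}{\sigma m}\Big).
\]
The first two terms sum to at most $2\kappa\sigma|A|$. Choose $\sigma=1/(8\kappa^3)$ here and in \eqref{eq:relative}, and add the deviations for the two labels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Let $\mathcal M$ be a maximal subfamily with pairwise disjoint cores. Each core has at least half the volume of its cap, which gives the bound on $\sum_{A\in\mathcal M}|A|$. Define
\[
A^+=c_A+(9D^3/\eta)(A-A).
\]
By (F3), $A-A\subseteq(D+1)(A-c_A)$, which gives the bound on $|A^+|$.

Let $B\in\mathcal A$. By maximality, there are $A\in\mathcal M$ and $u\in A^\eta\cap B^\eta$. Convexity gives $u+\eta(B-c_B)\subseteq B$. By (F3), every $v\in(\eta/D)(B-c_B)$ therefore satisfies $u\pm v\in W$.

Write $A=W\cap\{h\le0\}$, and let $z$ minimize $h$ on $W$. Then $h(u+v)=2h(u)-h(u-v)\le-h(z)$. Both $(z+u+v)/2$ and $(z+u)/2$ thus lie in $A$, so $v\in2(A-A)$. It follows that $B-B\subseteq(4D/\eta)(A-A)$, and
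\[
\hat B\subseteq u+(1+D^2)(B-B)\subseteq c_A+\Big(1+\frac{4D(1+D^2)}{\eta}\Big)(A-A)\subseteq A^+ .\qedhere
\]
\end{proof}

\end{document}
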